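\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\TL}{\mathbf{TL}}
\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\CTLs}{\mathbf{CTL}^*}
\newcommand{\ATLs}{\mathbf{ATL}^*}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\step}{\mathbin{\triangleleft}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Ag}{\mathbb{AG}}
\newcommand{\Ar}{\mathfrak{A}}
\newcommand{\vp}{\varphi}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\bit}{\mathsf{bit}}

\begin{document}

\title{Complexity of Games for Temporal Logics\\ with ``Eventually'' and
Finitely Many Variables:\\ a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
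\maketitle

\begin{abstract}
We determine when a bound on the number of propositional variables makes
it easier to solve games on finite graphs with temporal winning
conditions. We consider every logic obtained by adding finitely many
$\omega$-regular future-time connectives to the Boolean connectives and
``eventually'', and we measure a formula by the number of its distinct
subformulas. Without a bound on variables, the games are
2EXPTIME-complete. We prove that either they remain so for some fixed
number of variables, or they are EXPTIME-complete for every fixed number
$k\geqslant 3$ of variables. A local finiteness condition on the
connectives separates the two cases. The drop to EXPTIME also occurs for
$\LTL$ with arbitrary nesting of ``eventually'' and ``always'', if the
nesting of ``next'' and ``until'' between them is bounded. For
``eventually'' alone, each variable beyond the third provably raises the
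time complexity. The same dichotomy holds for satisfiability in the
corresponding variants of $\CTLs$ and of $\ATLs$ with a fixed set of
agents, when the bound is placed on the number of state formulas from
which each path formula is built.
\end{abstract}

\section{Introduction}

Temporal logics are used to specify programs that keep interacting with
an environment. Constructing such a program from its specification
amounts to finding a winning strategy in a game whose winning condition
is a temporal formula. For Linear-time temporal logic $\LTL$, deciding
the winner is 2EXPTIME-complete~\cite{PR89,Ros92}. So is satisfiability
for the branching-time logic $\CTLs$ and the alternating-time logic
$\ATLs$ (see~\cite{VS85,Sch08}). In each case the cost comes from the
doubly exponential translation of linear-time formulas into
deterministic automata. Some fragments with restricted Boolean structure
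are cheaper~\cite{AL04,MT02}. However, Alur, La Torre, and
Madhusudan~\cite{ALM03} showed that the connective $\Diamond$
(``eventually''), freely combined with the Boolean ones, already makes
games 2EXPTIME-hard.

Properties met in practice tend to mention few
variables (see~\cite{DS02}), and Rybakov and Shkatov~\cite{RS18} asked
whether this can be exploited. For satisfiability in $\mathbf{CTL}$,
$\CTLs$, $\mathbf{ATL}$, and $\ATLs$, their answer is negative: one
variable gives the full complexity. The same is true of satisfiability
for $\LTL$~\cite{DS02} and for many modal logics~\cite{Hal95,Ryb25}, and
the doubly exponential blow-up for $\LTL$ occurs over a fixed
alphabet~\cite{KR10}. The familiar exceptions are the locally tabular
logics, such as $\mathbf{S5}$, in which $k$ variables give only finitely
many non-equivalent formulas. The question of where the borderline lies
is raised, for modal satisfiability, in~\cite{RS19}.

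In this paper, we locate the borderline for games. Let $B$ be a finite
set of $\omega$-regular future-time connectives that contains
$\Diamond$, and let $\TL(B)$ be the logic with these and the Boolean
connectives. The size of a formula is the number of its distinct
subformulas. We call $B$ \emph{tame} if, roughly, $k$ sets of positions
on a cycle generate under the connectives only boundedly many sets,
however long the cycle is. Otherwise, $B$ is \emph{wild}. For example,
any finite set of connectives of the form ``eventually $\chi$'' is tame,
whereas ``next'' and ``until'' each make a set wild. We prove the
following.
\begin{itemize}
\item If $B$ is tame, games for $\TL(B)$ with $k$ variables are
  EXPTIME-complete for every $k\geqslant3$. If $B$ is wild, they are
  2EXPTIME-complete for some $k$ (Theorem~\ref{thm:dichotomy}).
\item Games for $\LTL$ are in EXPTIME if we bound both the number of
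  variables and the number of ``next'' and ``until'' nested with no
  $\Diamond$ or $\Box$ between them. Neither bound suffices alone
  (Theorem~\ref{thm:ltl}). The upper bound extends to Boolean
  combinations of such formulas, with any number of variables in total
  (Theorem~\ref{thm:upper}).
\item For $\TL(\Diamond)$ with $k\geqslant3$ variables, games on a fixed
  graph can be solved in time $2^{O(n^{2^k})}$, where $n$ is the size of
  the formula. On some fixed graph, they cannot be solved in time
  $2^{O(n^{2^k-7})}$ (Theorem~\ref{thm:diamond}).
\end{itemize}
Since EXPTIME $\neq$ 2EXPTIME, the game problem for a tame logic has no
polynomial-time reduction to that for any of its finite-variable
fragments. Yet none of these logics is locally tabular, since one
variable and $\Diamond$ suffice to count the changes of a truth value.

The closest earlier results known to us concern finite words. Weis and
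Immerman~\cite{WI09} showed that satisfiability for two-variable
first-order logic with order drops from NEXPTIME-complete to NP-complete
over a bounded alphabet. Karandikar, Kufleitner, and
Schnoebelen~\cite{KKS15} showed that, over a bounded alphabet, Simon's
congruence has only singly exponential index. Our upper bound shares
with this work the idea of replacing a word by an equivalent word of
polynomial length. To do so for arbitrary tame connectives, we use
Simon's factorisation forests~\cite{Sim90}; we then turn the short words
into a deterministic automaton on infinite words. Our lower bounds move
through a word in the manner of turtle programs, or
rankers~\cite{STV01,WI09}, and, as is usual for games
(cf.~\cite{MT02,ALM03}), let one player challenge a computation written
by the other.

The existing methods of eliminating variables do not give the lower
bound for wild logics. The method of~\cite{RS18} attaches new branches
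to a model, and a linear-time formula cannot inspect them. The method
of~\cite{DS02} spreads a valuation over several moments and reads it
back with ``next'' or ``until'', which need not be available. Of a wild
set of connectives we know only that it generates large algebras on some
cycles, and we have no way of finding those cycles efficiently. We
therefore let a player supply both a cycle and a circuit that computes
many disjoint sets on it.

Our results also bear on the logics studied in~\cite{RS18}. There,
state formulas in one variable take over the role of any number of
variables. This suggests bounding the number of state formulas from
which a path formula is built. With that bound, and with a fixed set of
agents, satisfiability for $\CTLs$ and $\ATLs$ over the connectives $B$
obeys the same dichotomy (Theorem~\ref{thm:atl}).

Section~\ref{sec:logics} introduces the logics, the games, and tameness.
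Section~\ref{sec:tame} contains the upper bounds, and
Section~\ref{sec:wild} the lower bounds and the dichotomy.
Section~\ref{sec:atl} deals with $\CTLs$ and $\ATLs$.
Section~\ref{sec:discussion} discusses the limits of the results.

\section{Linear-time temporal logics and their games}
\label{sec:logics}

Let $\Sigma_k=\{0,1\}^k$ be the set of valuations of $p_1,\dots,p_k$. We
identify a word of length $\ell$ over $\Sigma_k$ with its $k$
\emph{rows}, which are vectors in $\{0,1\}^\ell$.

A \emph{connective} $f$ of arity $a\geqslant1$ is given by an
$\omega$-regular language $L_f\subseteq\Sigma_a^\omega$
(cf.~\cite{Wol83}). A \emph{basis} is a finite set of connectives
containing $\Diamond$, whose language consists of the words in which $1$
occurs. For a basis $B$, the formulas of $\TL(B)$ are given by
\[
\vp ::= p \mid \bot \mid (\vp\to\vp) \mid f(\vp,\dots,\vp),
\]
where $f\in B$. The other Boolean connectives and
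$\Box=\neg\Diamond\neg$ are abbreviations. Formulas are evaluated on
infinite words of valuations, a variable being read off the first
letter. A formula holds at a position if it holds on the suffix starting
there. The \emph{argument word} of $f(\vp_1,\dots,\vp_a)$ on $w$ is the
word whose $i$th letter lists the truth values of $\vp_1,\dots,\vp_a$ at
position $i$ of $w$. We put $w\models f(\vp_1,\dots,\vp_a)$ if the
argument word is in $L_f$.

The \emph{size} of a formula is the number of its distinct subformulas;
accordingly, formulas are input as acyclic graphs. The \emph{length} is
the number of symbols in the formula written out in full. The
\emph{depth} is the nesting depth of connectives from $B$.

We regard $\LTL$ as $\TL(\Diamond,\nxt,\until)$, where $\nxt$ is
``next'' and $\until$ is ``until''. Its fragment $\LTL_d$ consists of
the formulas in which every $\Diamond$-free segment of a branch of the
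syntax tree contains at most $d$ occurrences of $\nxt$ and $\until$ in
total. Thus, $\LTL_0=\TL(\Diamond)$, and
$\Box(p\to\nxt\Diamond(q\wedge\nxt\Diamond(p\until q)))$ is in $\LTL_1$.

An \emph{arena} $\Ar$ is a finite directed multigraph with an initial
vertex and no dead ends, whose edges are labelled with valuations. Each
vertex belongs to one of two players, Eve and Adam, who chooses the edge
by which a play leaves it. The \emph{game problem} asks, given $\Ar$ and
$\vp$, whether Eve has a strategy ensuring that the word of labels
satisfies $\vp$. Our upper bounds also allow \emph{silent} edges, which
carry no label, provided that no cycle is silent; our lower bounds do
not use them. In the \emph{realisability problem}~\cite{PR89}, Adam and
Eve choose in each round the values of the input and the output
variables, respectively. This is the game problem on an arena of
exponential size with silent edges.

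We use standard facts about automata and games, all of which can be
found in~\cite{GTW02}. They give the following bounds.

\begin{lemma}
\label{lem:solve}
The winner of a game on $\Ar$ can be found in time
\begin{enumerate}
\item $(|\Ar|s)^{O(c)}$, if the winning condition is given by a
  deterministic parity automaton with at most $s$ states and $c$
  priorities;
\item $(|\Ar|\,s^n(cn)!)^{O(cn)}$, if it is a Boolean combination, of
  size $n$, of such automata;
\item $(2|\Ar|)^{2^{O(n)}}$, if it is a formula of size $n$ over a fixed
  basis.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the product of the arena and the automaton is a parity game. In
(2), the product has a Muller condition on at most $cn$ colours, and
latest appearance records turn it into a parity condition with $O(cn)$
priorities. In (3), a B\"uchi automaton of size $2^{O(n)}$ guesses the
truth values of all subformulas and, for each temporal subformula, runs
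a fixed B\"uchi automaton that checks the guess. Determinise it and
apply (1).
\end{proof}

We next define tameness. For a connective $f$ of arity $a$, call
$x,y\in\Sigma_a^\omega$ equivalent if $ux\in L_f\Leftrightarrow uy\in
L_f$ for every finite, possibly empty, word $u$. We call the equivalence
classes the \emph{tails} of $f$. Since $L_f$ has finitely many
residuals, there are finitely many tails, and each is $\omega$-regular.
For a tail $q$ and a finite word $u$, let $uq$ be the tail containing
$ux$, where $x\in q$. Let $f[q](u)\in\{0,1\}^{|u|}$ be the vector whose
$i$th bit tells whether the suffix of $ux$ starting at position $i$ is
in $L_f$. Neither depends on the choice of $x$, and
\begin{equation}
\label{eq:concat}
f[q](uu')=f[u'q](u)\;f[q](u').
\end{equation}
When $uq=q$, the vector $f[q](u)$ is a consistent way of evaluating $f$
on the word $u$ closed into a cycle.

For $v\in\Sigma_k^+$, let $A(v)$ be the least Boolean subalgebra of
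$\{0,1\}^{|v|}$ that contains the rows of $v$ and satisfies the
following condition:
\begin{quote}
if $f\in B$, the rows of $u$ are in $A(v)$, and $q$ is a tail of $f$
with $uq=q$, then $f[q](u)\in A(v)$.
\end{quote}
The basis $B$ is \emph{tame} if, for every $k$, the sizes of the
algebras $A(v)$, for $v\in\Sigma_k^+$, are bounded. Otherwise, $B$ is
\emph{wild}.

\begin{remark}
\label{rem:examples}
{\rm Suppose that $L_f$, or its complement, is closed under prefixing
letters. Then the truth value of $f$ is monotone along every word, so
$uq=q$ implies that $f[q](u)$ is constant. Adding such connectives to a
basis therefore does not change $A(v)$. They include $\Diamond$,
$\nxt\Box$, and ``eventually $\chi$'' for every $\omega$-regular $\chi$.
Similarly, Wolper's ``at every even step''~\cite{Wol83} gives only
vectors that depend on the parity of the position. Every basis made of
these connectives is thus tame.

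Taking for $q$ the tail of $u^\omega$ shows that $A(v)$ contains the
truth vector of every formula on $v^\omega$. Hence a basis containing
$\nxt$ is wild. So is one containing $\until$, which defines $\nxt$ on
words where some variable alternates. The other tails also matter: the
connective $\nxt p_1\wedge\Diamond p_2\wedge\Diamond\Box\neg p_2$ is
false on all periodic words, but with a suitable tail it acts as a
cyclic shift, so it makes a basis wild.}
\end{remark}

\section{Finite-variable fragments of tame logics}
\label{sec:tame}

In this section, we fix $k$ and a logic $\Lg$ that is either $\TL(B)$,
for a tame $B$, or $\LTL_d$. In the first case, let $b$ bound $|A(v)|$
for all $v\in\Sigma_k^+$. In the second, let $b=d$ and
$B=\{\Diamond,\nxt,\until\}$. We translate $k$-variable formulas of
$\Lg$ into deterministic automata of singly exponential size.

For each $f\in B$, B\"uchi's congruence gives a morphism $\beta_f$ from
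non-empty words to a finite semigroup with the following property: if
$\beta_f(u_i)=\beta_f(u'_i)$ for all $i$, then $u_1u_2\ldots\in L_f$ if,
and only if, $u'_1u'_2\ldots\in L_f$. It follows that these two infinite
words have the same tail, and that the map $q\mapsto uq$ depends only on
$\beta_f(u)$. We let $\beta_\Diamond(u)$ record whether $1$ occurs
in~$u$.

\emph{Terms} are built from $p_1,\dots,p_k$ using $\bot$, $\to$, and the
operations $f[q]$. The depth of a term counts only the latter. On
$v\in\Sigma_k^+$, a term $t$ has a value $t(v)\in\{0,1\}^{|v|}$, where
$p_j(v)$ is the $j$th row of $v$. For a tuple $\bar t$ of terms,
$\bar t(v)$ is the word whose rows are their values. A term is
\emph{proper on $v$} if $\bar t(v)q=q$ for each of its subterms
$f[q](\bar t)$. Thus, $A(v)$ consists of the values of the terms proper
on $v$. If $|A(v)|\leqslant b$, terms of depth at most $b$ suffice,
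since each increase in depth gives a new value until $A(v)$ is
exhausted.

Call a morphism $\alpha$ from $\Sigma_k^+$ onto a finite semigroup $S$
\emph{adequate} if, whenever $\alpha(v)=\alpha(v')$, the following hold
for terms of depth at most $b+1$:
\begin{itemize}
\item the same terms are proper on $v$ and on $v'$;
\item for such proper terms, $t_1(v)=t_2(v)$ if, and only if,
  $t_1(v')=t_2(v')$;
\item for tuples of such proper terms,
  $\beta_f(\bar t(v))=\beta_f(\bar t(v'))$.
\end{itemize}

\begin{lemma}
\label{lem:adequate}
An adequate morphism exists. If $B=\{\Diamond\}$, the morphism sending a
word to its set of letters is adequate.
\end{lemma}

\begin{proof}
Identify two terms if they have the same values and are proper on the
same words. By induction on depth, only finitely many terms of a given
depth remain. The value of a term is computed by a finite automaton
reading $v$ from right to left. Hence ``$t$ is proper on $v$'',
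``$t_1(v)=t_2(v)$'', and ``$\beta_f(\bar t(v))=s$'' define finitely many
regular languages. Take a morphism that recognises all of them.

The connective $\Diamond$ has two tails, $q_1=L_\Diamond$ and
$q_0=\{0^\omega\}$. Let $t$ be proper on $v$. Then $\Diamond[q_1](t)$ is
proper and has constant value $1$. The term $\Diamond[q_0](t)$ is proper
exactly when $t(v)$ is zero, and then its value is zero. By induction, a
term proper on $v$ is proper on every word with the same set of letters,
and agrees on all these words with one Boolean combination of variables.
The three conditions follow.
\end{proof}

Fix an adequate $\alpha$, choosing the set of letters if
$B=\{\Diamond\}$. Let $e\in S$ be an idempotent. An \emph{$e$-word} is a
word with image $e$. We call a term of depth at most $b+1$
\emph{$e$-proper} if it is proper on some, and hence on every, $e$-word.

\begin{lemma}
\label{lem:idempotent}
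Let $\bar t$ be a tuple of $e$-proper terms, of the arity of $f$. The map
$q\mapsto\bar t(v)q$ on the tails of $f$ is the same for all $e$-words
$v$, and it is idempotent.
\end{lemma}

\begin{proof}
The first claim follows from adequacy. By~\eqref{eq:concat} and
induction, a term $t$ proper on $v$ satisfies $t(vv)=t(v)t(v)$. Since
$vv$ is also an $e$-word, the second claim follows.
\end{proof}

Now let $\vp$ be a $k$-variable formula of $\Lg$ of size $n$. The
\emph{profile} of an infinite word lists, for each temporal subformula
of $\vp$, the tail of its argument word. If $y$ and $y'$ have the same
profile, then induction on subformulas shows that each subformula has
the same truth values at the positions of $u$ in $uy$ and in $uy'$. In
particular,
\begin{equation}
\label{eq:profile}
uy\models\vp\iff uy'\models\vp\qquad\text{for every non-empty }u.
\end{equation}
The point of the next lemma is that $\alpha$ does not depend on $\vp$.

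\begin{lemma}
\label{lem:pump}
Let $e\in S$ be an idempotent.
\begin{enumerate}
\item If $v_1,\dots,v_{n+1}$ are $e$-words and $x$ is an infinite word,
  then $v_1v_2\ldots v_{n+1}x$ and $v_2\ldots v_{n+1}x$ have the same
  profile.
\item All infinite products of $e$-words have the same profile.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $t$ \emph{describes} $\psi$ on a factor $v$ of a word if $t(v)$
lists the truth values of $\psi$ at the positions of that factor. In
both parts, we assign by induction to each subformula $\psi$ an
$e$-proper term $t_\psi$ of depth at most $b$ that describes it on
certain factors. Variables and Boolean connectives are translated by
themselves. For $\psi=f(\psi_1,\dots,\psi_a)$, we put
$\bar t=(t_{\psi_1},\dots,t_{\psi_a})$ and find a tail $q$ such that
$f[q](\bar t)$ is $e$-proper and describes $\psi$. We then choose
$t_\psi$, with the same values as $f[q](\bar t)$ on $e$-words, as
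follows.

If $B$ is tame, the value of $f[q](\bar t)$ on an $e$-word $v$ lies in
$A(v)$. It is therefore the value of a term $t_\psi$ of depth at most
$b$ that is proper on $v$. By adequacy, the two terms agree on all
$e$-words. If $\Lg=\LTL_d$, we take the appropriate constant when
$f=\Diamond$, and $f[q](\bar t)$ itself otherwise. The definition of
$\LTL_d$ then keeps the depth at most $d$.

(1) We arrange that, if $\psi$ has depth $j$, then $t_\psi$ describes it
on each of $v_1,\dots,v_{n+1-j}$. Let $\psi=f(\psi_1,\dots,\psi_a)$ and
$h=n+2-j$; note that $h\geqslant2$. Let $q_i$ be the tail of the
argument word of $\psi$ on $v_i\ldots v_{n+1}x$, where $q_{n+2}$ refers
to $x$. By the inductive hypothesis, $q_i=\bar t(v_i)q_{i+1}$ for
$i\leqslant h$. By Lemma~\ref{lem:idempotent}, the tails
$q_1,\dots,q_h$ are all equal, say to $q$, and $\bar t(v)q=q$ for every
$e$-word $v$. Hence $f[q](\bar t)$ is $e$-proper and describes $\psi$ on
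$v_1,\dots,v_{h-1}$, as required. The equalities $q_1=q_2$ obtained
along the way prove the claim.

(2) We arrange that $t_\psi$ describes $\psi$ on every factor $v_i$ of
every product $v_1v_2\ldots$ of $e$-words. By the inductive hypothesis,
the argument word of $\psi=f(\psi_1,\dots,\psi_a)$ on such a product is
$\bar t(v_1)\bar t(v_2)\ldots$\,. By adequacy and the choice of
$\beta_f$, its tail $q$ is the same for all such products. As
$v_2v_3\ldots$ is one of them, $\bar t(v_1)q=q$. Hence $f[q](\bar t)$ is
$e$-proper and describes $\psi$ on every factor.
\end{proof}

\begin{lemma}
\label{lem:ramsey}
There is a constant $c$ such that, for every $N\geqslant2$, every word
longer than $N^c$ contains $N$ consecutive $e$-words, for some
idempotent $e$. If $B=\{\Diamond\}$, we can take $c=2^k$.
\end{lemma}

\begin{proof}
By Simon's theorem~\cite{Sim90}, every non-empty word has a
factorisation tree of height at most $9|S|$ whose leaves are letters and
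in which the children of any node with more than two children all have
the same idempotent image. If the word is longer than $N^{9|S|}$, some
node has more than $N$ children.

For the second claim, we show that a word of length $N^j$ with at most
$j$ distinct letters has $N$ consecutive factors with the same set of
letters. This is clear for $j=1$. For $j>1$, cut the word into $N$ equal
pieces. Either each piece contains all $j$ letters, or the inductive
hypothesis applies to one of them.
\end{proof}

\begin{theorem}
\label{thm:automata}
Let $\Lg$ be $\LTL_d$ or $\TL(B)$ with $B$ tame, and let $k$ be fixed.
There is a constant $c$ such that every $k$-variable formula of $\Lg$ of
size $n$ can be translated, in time $2^{O(n^c)}$, into an equivalent
deterministic parity automaton with $2^{O(n^c)}$ states and $O(1)$
priorities. For $\TL(\Diamond)$, we can take $c=2^k$.
\end{theorem}

\begin{proof}
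Take $c$ from Lemma~\ref{lem:ramsey}. We first build a transducer whose
states are the words of length at most $(n+1)^c+1$. It starts with the
empty word and appends each letter it reads. If the result is too long,
then the part after its first letter contains $n+1$ consecutive
$e$-words, and the transducer deletes the first of them. By
Lemma~\ref{lem:pump}(1) and~\eqref{eq:profile}, the state $u'$ reached
after reading $u$ satisfies
\[
ux\models\vp\iff u'x\models\vp\qquad\text{for every infinite word }x.
\]
Fix an $e$-word $z_e$ for each idempotent $e$. On entering $u'$, the
transducer outputs the letter just read and the set
$\{e: u'z_e^\omega\models\vp\}$. This set is computable in polynomial
time, by evaluating the subformulas in turn on the ultimately periodic
words $u'z_e^\omega$.

By Ramsey's theorem, every infinite word $w$ consists of a non-empty
prefix followed by an infinite product of $e$-words, for some idempotent
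$e$. Hence, by Lemma~\ref{lem:pump}(2) and~\eqref{eq:profile},
$w\models\vp$ if, and only if, at some position the output set contains
an $e$ such that the rest of $w$ is an infinite product of $e$-words.
This is an $\omega$-regular property of the output, and it does not
depend on $\vp$. It remains to compose the transducer with a fixed
deterministic parity automaton for this property.
\end{proof}

Together with Lemma~\ref{lem:solve}(2), which tolerates arenas of
exponential size, this gives the following.

\begin{theorem}
\label{thm:upper}
Let $\Lg$ be $\LTL_d$ or $\TL(B)$ with $B$ tame, and let $k$ be fixed.
The game problem and the realisability problem are in {\rm EXPTIME} for
Boolean combinations of formulas of $\Lg$ that have at most $k$
variables each.
\end{theorem}

\section{Finite-variable fragments of $\TL(\Diamond)$ and of wild logics}
\label{sec:wild}

We first give a reduction that uses only $\Diamond$, and in which the
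space available to the simulated machine grows with the number of
letters. We then show that a wild basis can simulate any number of
letters with a fixed number of variables.

Let $M$ be an alternating Turing machine and $x$ its input. Let
$m\geqslant|x|$ be a power of two, and suppose that $M$ works on a
circular tape of $m^r$ cells. We may assume that every branch halts,
that existential and universal steps alternate, starting with an
existential one, and that each configuration has two successors, a
halting configuration being its own successor. A configuration is a word
of $m^r$ symbols of $g$ bits each, where $g$ depends only on $M$; the
symbol under the head includes the state. In successor number
$c\in\{0,1\}$, the symbol at address $a$ is a function $\delta_c$ of the
old symbols at $a-1$, $a$, and $a+1$.

We use $r+6$ letters, represented by distinct valuations:
\[
0,\quad 1,\quad s_0,\dots,s_r,\quad \#_0,\quad \#_1,\quad \stp .
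\]
We write $\#$ for $\#_0\vee\#_1$ and call these two letters
\emph{marks}. The arena makes the play proceed in rounds. A round opens
with the letter $0$, after which Eve writes as many letters from
$\{0,1,s_0,\dots,s_r\}$ as she likes. These letters form a \emph{block}.
If she ends the block, a mark follows, chosen by Eve in odd rounds and
by Adam in even ones. Adam then either opens the next round or writes
$\stp$ followed by any infinite word over $\{0,1,s_0\}$, which we call
the \emph{query}. A constant number of vertices suffices for this.

The \emph{code} of a symbol with bits $y_0,\dots,y_{g-1}$ is
$y_{g-1}s_0\ldots y_0s_0$. For $l\geqslant1$, a word of $m^l$ symbols is
cut into equal parts $X_0,\dots,X_{m-1}$, and its code is
\[
\mathit{code}(X_{m-1})\,s_l\,\ldots\,\mathit{code}(X_0)\,s_l .
\]

Codes are read by walking backwards. To \emph{step to} $\psi$ is to move
to the last position, not later than the current one, where $\psi$
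holds; if there is none, the walk fails. Given an address $a$ with
digits $a_r,\dots,a_1$ in base $m$, and given $a_0<g$, consider the
following walk:
\begin{quote}
for $l=r,\dots,0$, step to $s_l$, and then $a_l$ times step to
$\neg s_l$ and to $s_l$; finally, step to $0\vee1$.
\end{quote}
For a position $t$ carrying a mark, let $D(t,a)$ be the symbol whose bit
number $a_0$ is $1$ exactly when this walk, started at $t$, ends on the
letter $1$. Two properties are immediate:
\begin{itemize}
\item[(P1)] $D(t,a)$ is determined by $a$ and the play up to $t$;
\item[(P2)] by writing a suitable block, Eve can make $D(t,\cdot)$ at the
  next mark equal to any given configuration.
\end{itemize}
We never have to check that a block is a well-formed code.

We now express the walk by a formula. Say that $\theta$ \emph{points to}
$t$ if it holds exactly at the positions up to $t$, inclusive. In that
case,
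\[
\psi\step\theta=\Diamond(\psi\wedge\theta)
\]
points to the result of stepping to $\psi$ from $t$, and holds nowhere
if the step fails. Moreover,
$\Diamond(\theta\wedge\neg\Diamond(\theta\wedge\neg\psi))$ holds at the
start of the play if, and only if, $\psi$ holds at $t$. In a play
containing $\stp$, the formula $\theta_2=\Diamond\#$ points to the last
mark $t_2$. The formula $\theta_1=\#\step(\neg\#\step\theta_2)$ points
to the previous mark $t_1$, and holds nowhere if there is no such mark.

Next, we show how to read $h$ bits. For $1\leqslant j\leqslant h$, let
$\lambda_1,\dots,\lambda_{2h}$ be the sequence obtained by repeating the
pair $0\vee1$, $s_0$ exactly $h$ times and replacing the $j$th
occurrence of $0\vee1$ by $1$. Put
\[
\bit_j(\theta,\theta')=
\Diamond(\neg\theta\wedge\lambda_1\wedge\Diamond(\lambda_2\wedge\ldots
\wedge\Diamond(\lambda_{2h}\wedge\theta')\ldots)).
\]
Suppose that $\theta$ points to $t$, and that $\theta'$ is $\top$ or
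points to a later position. Then $\bit_j(\theta,\theta')$ has the same
truth value at all positions up to $t$. This value depends only on the
factor where $\neg\theta\wedge\theta'$ holds. If the factor is
$y_1s_0\ldots y_hs_0$, possibly surrounded by letters other than $0$ and
$1$, the value is $y_j$.

With $h=r\log_2m$, the formulas $\bit_j(\theta_2,\top)$ turn every query
into an address $a$, and Adam can obtain every address in this way. The
statement that the $l$th digit of $a$, or of $a\pm1$, is at least $i$ is
a Boolean combination $\kappa$ of these formulas, of length polynomial
in $h$. If $\theta$ points to a position up to $t_2$, then
$(\kappa\to\psi)\step\theta$ steps to $\psi$ if $\kappa$ is true, and
stays in place otherwise. Using $m-1$ such conditional pairs of steps
for each $l\geqslant1$, we obtain formulas for the bits of $D(t_2,a)$,
$D(t_1,a)$, and $D(t_1,a\pm1)$. Each step uses the preceding formula
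only once, so these formulas have length $m(r\log m)^{O(1)}$.

Let $\mathit{check}$ say that
\begin{itemize}
\item $D(t_2,a)$ does not contain the rejecting state;
\item if $t_1$ does not exist, then $D(t_2,a)$ is the symbol at $a$ in
  the initial configuration;
\item if $t_1$ exists and carries $\#_c$, then
  \[D(t_2,a)=\delta_c\bigl(D(t_1,a-1),D(t_1,a),D(t_1,a+1)\bigr).\]
\end{itemize}
The second clause needs a separate case only for the at most $m$ cells
holding the input. Hence the formula
\[
\vp_x=\Box\Diamond\#\vee(\Diamond\stp\wedge\mathit{check})
\]
has length $m(r\log m)^{O(1)}$, and is computable in time polynomial in
$m$ and $r$.

\begin{lemma}
\label{lem:reduction}
Eve wins the game with the winning condition $\vp_x$ if, and only if,
$M$ accepts $x$.
\end{lemma}

\begin{proof}
The marks of a play determine a branch $C_1,C_2,\ldots$ of the
computation: $C_1$ is initial, and the $i$th mark selects the successor
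$C_{i+1}$ of $C_i$.

Suppose that $M$ accepts. Eve chooses her marks so that no $C_i$ is
rejecting and, using (P2), represents $C_i$ in the $i$th block. If Adam
never stops, there are infinitely many marks. If he stops, then
$\mathit{check}$ holds for every address.

Suppose that $M$ rejects. Adam chooses his marks so as to force a
rejecting $C_i$. If Eve never ends some block, she loses. Otherwise,
there is a first $i$ such that, at the $i$th mark $t$, the word
$D(t,\cdot)$ differs from $C_i$ or contains the rejecting state. By
(P1), Adam recognises this moment. He stops and queries an address where
this happens. As the previous block, if any, represents $C_{i-1}$, the
formula $\mathit{check}$ fails.
\end{proof}

Recall that alternating space $s(n)\geqslant n$ equals deterministic
time $2^{O(s(n))}$~\cite{CKS81}. Taking $r=m$, we recover the
2EXPTIME-hardness of games for $\TL(\Diamond)$ proved in~\cite{ALM03};
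logarithmically many variables suffice. Keeping $r$ fixed, we obtain the
following.

\begin{theorem}
\label{thm:diamond}
For every $k\geqslant3$, the game problem for the $k$-variable fragment
of $\TL(\Diamond)$ is {\rm EXPTIME}-complete. It can be solved in time
$|\Ar|^{O(1)}2^{O(n^{2^k})}$ for formulas of size $n$. On some fixed
arena, it cannot be solved in time $2^{O(n^{2^k-7})}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:automata} and
Lemma~\ref{lem:solve}(1). Let $r=2^k-6$ and $m=O(|x|)$.
Lemma~\ref{lem:reduction} reduces every language decidable in time
$2^{O(|x|^r)}$ to the game problem on a fixed arena, with formulas of
length $|x|(\log|x|)^{O(1)}$. Some of these languages are
EXPTIME-complete. An algorithm with running time $2^{O(n^{r-1})}$ would
decide all of them in time $2^{o(|x|^r)}$, contrary to the time
hierarchy theorem.
\end{proof}

Since $2^{k+1}-7>2^k$ for $k\geqslant3$, the time that suffices for $k$
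variables does not suffice for $k+1$.

Now let $B$ be wild, and fix $k$ such that the algebras $A(v)$, for
$v\in\Sigma_k^+$, have unbounded size. A \emph{circuit} is a sequence of
gates, the first $k$ of which are $p_1,\dots,p_k$. Each further gate
applies the identity, $\bot$, $\to$, or some $f[q]$ to earlier gates.
Values and properness are defined as for terms.

\begin{lemma}
\label{lem:circuit}
For every sufficiently large $r$, there are a word $v\in\Sigma_k^+$ and
a circuit with $r^3$ gates, proper on $v$, whose last $r$ gates have
pairwise disjoint non-zero values on $v$.
\end{lemma}

\begin{proof}
Choose $v$ such that $A(v)$ has at least $r$ atoms. Start by computing
the atoms of the Boolean algebra generated by the rows of $v$. As long
as the current algebra has fewer than $r$ atoms, it differs from $A(v)$.
Hence it omits some $f[q](u)$, where $uq=q$ and the rows of $u$ are in
the current algebra. Compute these rows as unions of atoms, apply
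$f[q]$, and split each atom by the result. This takes $O(r)$ gates and
increases the number of atoms. After $O(r^2)$ gates, we thus have $r$
atoms. Identity gates copy them to the required places.
\end{proof}

\begin{lemma}
\label{lem:wild}
If $B$ is wild, the game problem for some finite-variable fragment of
$\TL(B)$ is {\rm 2EXPTIME}-hard, even on a fixed arena.
\end{lemma}

\begin{proof}
We modify the above reduction, taking $r=m$ large enough for
Lemma~\ref{lem:circuit}. The letters $s_1,\dots,s_r$ are replaced by
three new letters $s$, $\circ$, and $\$$, and in the walk they are
replaced by formulas. The proof of Lemma~\ref{lem:reduction} remains
valid as long as (P1) and (P2) hold. In particular, $D(t,a)$ must not
depend on whether $t$ is read as $t_1$ or as $t_2$.

\emph{The arena.} A finished block must now have the form
$0u\$u'$, where $u$ is a word over $\{0,1,s_0,s,\circ\}$ and $u'$ is a
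word over $\{0,1,s_0\}$. Along with each letter of $u$, Eve chooses the
values of $k$ additional variables $p_1,\dots,p_k$, which we call the
\emph{background}. Elsewhere, these variables are false.

Each tail is a non-empty $\omega$-regular set, so it contains an
ultimately periodic word. Choose such a word for each $f\in B$ and each
tail $q$ of $f$, and stack all their rows into one ultimately periodic
word $Z$. We add two groups of variables, $\mathit{cur}$ and
$\mathit{prev}$, each with one variable for every row of $Z$. The arena
sets their values as follows. At each $\$$, the group $\mathit{cur}$
starts spelling $Z$ from the beginning, and $\mathit{prev}$ continues
the copy of $Z$ that $\mathit{cur}$ has been spelling so far. Both
groups start with $Z$ and keep running during the query. This requires
only two pointers into a finite presentation of $Z$. Thus, the arena and
the number of variables depend only on $B$.

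\emph{The formulas.} Consider a play containing $\stp$, and let
$i\in\{1,2\}$ be such that $t_i$ exists. Let $d_i$ be the position of
the $\$$ in the block preceding $t_i$. The formula
$\eta_i=\neg\$\step(\$\step\theta_i)$ points to $d_i-1$. Define tuples
of formulas, componentwise, by
\[
z^2=\mathit{cur},\qquad
z^1=(\eta_2\wedge\mathit{cur})\vee(\neg\eta_2\wedge\mathit{prev}).
\]
From position $d_i$ on, $z^i$ spells $Z$. Let
$z^i_{f,q,1},\dots,z^i_{f,q,a}$ be the components that spell the word
chosen in the tail $q$ of $f$. On the positions before $d_i$, the
formula
\begin{equation}
\label{eq:mask}
f\bigl((\eta_i\wedge\psi_1)\vee(\neg\eta_i\wedge z^i_{f,q,1}),\ \dots,\
(\eta_i\wedge\psi_a)\vee(\neg\eta_i\wedge z^i_{f,q,a})\bigr)
\end{equation}
then computes exactly $f[q]$ of the truth vectors of
$\psi_1,\dots,\psi_a$ on those positions.

A circuit with $r^3$ gates can be specified by $O(r^6)$ control bits,
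each saying that a given gate has a given operation, or that a given
argument of a gate is a given earlier gate. We read these bits from
$u'$, using the formulas $\bit_j(\$\step\theta_i,\theta_i)$, which are
constant on the positions before $d_i$. Define formulas
$G^i_1,\dots,G^i_{r^3}$ as follows. The first $k$ are the background
variables. For a later gate, each argument is the disjunction, over the
earlier gates $j$, of $G^i_j$ conjoined with the corresponding control
bit. The formula for the gate is the disjunction, over all operations,
of the result of that operation conjoined with its control bit. Here
$f[q]$ is applied by means of~\eqref{eq:mask}. Altogether, these
formulas have polynomially many distinct subformulas, and they are
computable in polynomial time. In walks starting from $t_i$, we replace
$s_l$, for $l\geqslant1$, by $s\wedge G^i_{r^3-r+l}$.

\emph{Property (P1).} By induction on gates, the values of the $G^i_j$
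before $d_i$ are determined by the background before $d_i$ and by $u'$,
in the same way for $i=1$ and $i=2$. This holds whatever Eve has
written. The letter $s$ does not occur between $d_i$ and $t_i$. Hence
(P1) holds.

\emph{Property (P2).} Take $v$ and the circuit from
Lemma~\ref{lem:circuit}. Eve writes the control bits of the circuit in
$u'$. As the background of $u$ she uses $v^N$, where $N$ is the length
of the code of the desired configuration. By~\eqref{eq:concat} and
properness, the value of each gate on $v^N$ is its value on $v$ repeated
$N$ times. Eve writes one letter of the code in each copy of $v$, and
$\circ$ at all other positions. To write $s_l$, for $l\geqslant1$, she
places $s$ at a position where gate $r^3-r+l$ has value $1$. Such a
position exists, and the other $r-1$ final gates have value $0$ there.
The walk therefore reads this code, as required.
\end{proof}

Lemma~\ref{lem:solve}(3), Theorems~\ref{thm:upper}
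and~\ref{thm:diamond}, and Lemma~\ref{lem:wild} now give our main
result.

\begin{theorem}
\label{thm:dichotomy}
Let $B$ be a finite set of $\omega$-regular future-time connectives
containing $\Diamond$, and let formulas be measured by the number of
their distinct subformulas. The game problem for $\TL(B)$ is
{\rm 2EXPTIME}-complete. Moreover,
\begin{enumerate}
\item if $B$ is tame, the game problem for the $k$-variable fragment of
  $\TL(B)$ is in {\rm EXPTIME} for every $k$, and is
  {\rm EXPTIME}-complete for every $k\geqslant3$;
\item if $B$ is wild, it is {\rm 2EXPTIME}-complete for some $k$.
\end{enumerate}
\end{theorem}

For $\LTL$, the choice of the measure does not matter.

\begin{theorem}
\label{thm:ltl}
For all $d\geqslant0$ and $k\geqslant3$, the game problem for the
$k$-variable fragment of $\LTL_d$ is {\rm EXPTIME}-complete. It is
{\rm 2EXPTIME}-complete for the whole of $\LTL_d$, and for the
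four-variable fragments of $\TL(\Diamond,\nxt)$ and
$\TL(\Diamond,\until)$. This holds whether formulas are measured by size
or by length.
\end{theorem}

\begin{proof}
Only the hardness of the four-variable fragments remains to be proved.
In the first reduction of this section, take $r=m$. Replace each $s_l$,
for $l\geqslant1$, by the word $\mathsf{a}(\mathsf{bc})^l\mathsf{d}$
over four new letters, which leaves ten letters in all. If this word is
$w_1\ldots w_j$, replace $s_l$ in the walk by one of the formulas
\[
w_1\wedge\nxt(w_2\wedge\nxt(\ldots w_j)),\qquad
w_1\wedge(w_1\until(w_2\wedge(w_2\until\ldots w_j))).
\]
Neither formula looks past a mark, so (P1) holds. In a correctly written
code, each holds exactly at the first letters of the copies of the word,
so (P2) holds. The length of $\vp_x$ remains polynomial.
\end{proof}

\section{Branching- and alternating-time temporal logics}
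\label{sec:atl}

Fix a finite non-empty set $\Ag$ of agents. We use concurrent game
models with perfect recall, as in~\cite{AHK02,RS18}. At each state,
every agent has a non-empty set of actions, and a choice of actions by
all the agents determines the next state. A strategy for a coalition
$C\subseteq\Ag$ chooses the actions of its members as a function of the
sequence of states visited so far.

For a linear-time logic $\Lg$ and $k\geqslant1$, the formulas of
$\ATLs(\Lg,k)$ are given by
\[
\vp ::= p\mid\bot\mid(\vp\to\vp)\mid\coal{C}\chi(\vp_1,\dots,\vp_k),
\]
where $\chi$ is either a formula of $\Lg$ in $p_1,\dots,p_k$ or the
formula $\nxt p_1$. The formula $\coal{C}\chi(\vp_1,\dots,\vp_k)$ holds
at a state if $C$ has a strategy such that, on every resulting path, the
word of truth values of $\vp_1,\dots,\vp_k$ satisfies $\chi$. The total
number of variables and the nesting of quantifiers are unrestricted. The
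logic $\CTLs(\Lg,k)$ is the case of one agent, with
$\forall=\coal{\varnothing}$ and $\exists=\coal{\Ag}$. Note that
$\ATLs(\LTL_1,2)$ contains $\mathbf{ATL}$, and that $\ATLs$ is the union
of all the logics $\ATLs(\LTL_d,k)$.

We reduce satisfiability to the game problem. The reduction combines two
known ideas: giving each quantified formula its own witnessing
paths~\cite{ES84,Sch08}, and letting the agents vote on
them~\cite{GD06}. What matters here is that each conjunct of the
resulting winning condition has boundedly many variables.

Let $\gamma_j=\coal{C_j}\chi_j(\bar\vp_j)$, for $1\leqslant j\leqslant
h$, be the quantified subformulas of $\vp$; we may assume that
$h\geqslant1$. A \emph{label} is an assignment of truth values to the
state subformulas of $\vp$ that respects $\bot$ and $\to$. For each $j$,
we introduce two \emph{positive obligations} $\mathit{new}^+_j$ and
$\mathit{old}^+_j$, and two \emph{negative obligations}
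$\mathit{new}^-_j$ and $\mathit{old}^-_j$. The negative obligations are
numbered by the residues modulo $2h$.

In a \emph{ballot}, each agent names a residue modulo $2h$, and either
votes for one positive obligation or abstains. A ballot \emph{enables}
\begin{itemize}
\item a positive obligation with index $j$, if all members of $C_j$ vote
  for it;
\item a negative obligation with index $j$, if $C_j=\Ag$, or if all
  agents outside $C_j$ abstain and the sum of all the named residues is
  the number of that obligation.
\end{itemize}

In each round of the game $\mathcal{G}_\vp$, Eve chooses a label and
then Adam chooses a ballot. Her first label must make $\vp$ true. The
round produces one letter, which records the label and the enabled
obligations; thus, state subformulas and obligations serve as variables.
The winning condition is the conjunction, over all $j$, of
\begin{align*}
&\Box\bigl(\gamma_j\wedge\mathit{new}^+_j\wedge\nxt\Box\,\mathit{old}^+_j
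  \to\chi_j(\bar\vp_j)\bigr),\\
&\Box\bigl(\neg\gamma_j\wedge\mathit{new}^-_j\wedge\nxt\Box\,\mathit{old}^-_j
  \to\neg\chi_j(\bar\vp_j)\bigr).
\end{align*}

\begin{lemma}
\label{lem:atl}
Eve wins $\mathcal{G}_\vp$ if, and only if, $\vp$ is satisfiable.
\end{lemma}

\begin{proof}
Suppose that Eve has a winning strategy. Consider the model whose states
are the finite sequences of ballots, and in which an agent's action is
its part of the next ballot. Eve's strategy assigns a label to each
state, and the label gives the valuation. We show by induction that the
label gives the truth value of every state subformula. If it makes
$\gamma_j$ true, then $C_j$ enforces $\chi_j(\bar\vp_j)$ by voting for
$\mathit{new}^+_j$ once and for $\mathit{old}^+_j$ ever after. If it
makes $\gamma_j$ false, then every strategy of $C_j$ has an outcome on
which $\mathit{new}^-_j$ is enabled first and $\mathit{old}^-_j$ ever
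after: the other agents, if there are any, abstain and adjust the sum.
This outcome violates $\chi_j(\bar\vp_j)$. Hence $\vp$ holds at the
root.

Conversely, let $\vp$ hold at a state of some model. Eve builds a path
from that state and always announces the true label. If
$C_j=\varnothing$, the positive conjunct for $j$ holds on every such
path. If $C_j=\Ag$, so does the negative one. We disregard the
obligations belonging to these conjuncts.

For each state where $\gamma_j$ holds, fix a strategy of $C_j$
witnessing this. For each state where $\gamma_j$ fails, consider the
game in which, repeatedly, $C_j$ chooses its actions and an opponent
then chooses a compatible successor state. The objective
$\chi_j(\bar\vp_j)$ is Borel, so the game is determined~\cite{Mar75}.
Fix a \emph{counter-strategy}, that is, a strategy of the opponent
enforcing $\neg\chi_j(\bar\vp_j)$.

For each $j$, Eve keeps at most one strategy and at most one
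counter-strategy running. If $\mathit{new}^+_j$ is enabled and
$\gamma_j$ holds, she starts the strategy fixed for the current state.
If $\mathit{old}^+_j$ is enabled, she continues the running strategy, if
there is one. In all other cases, she drops it. The two obligations are
never enabled together. She treats counter-strategies likewise, using
$\mathit{new}^-_j$, $\mathit{old}^-_j$, and $\neg\gamma_j$.

In each round, the running strategies belong to pairwise disjoint
coalitions, since an agent has only one vote. At most one
counter-strategy is running. Its coalition $C_j$ contains all those
coalitions, since the agents outside $C_j$ abstain. Eve takes the
actions prescribed by the running strategies. If a counter-strategy is
running, she extends them to actions of $C_j$ and lets it choose the
next state; otherwise, she takes any compatible next state. Whenever the
premise of a conjunct holds, the strategy or counter-strategy started at
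that moment is followed forever, so the conclusion holds as well.
\end{proof}

\begin{theorem}
\label{thm:atl}
Let the set of agents be fixed, and let formulas be measured by the
number of their distinct subformulas.
\begin{enumerate}
\item If $\Lg$ is $\LTL_d$, or $\TL(B)$ for a tame basis $B$, then
  satisfiability for $\CTLs(\Lg,k)$ and for $\ATLs(\Lg,k)$ is
  {\rm EXPTIME}-complete for every $k\geqslant1$.
\item If $\Lg=\TL(B)$ for a wild basis $B$, then both problems are
  {\rm 2EXPTIME}-complete for some $k$.
\end{enumerate}
In either case, both problems are {\rm 2EXPTIME}-complete if $k$ is not
bounded.
\end{theorem}

\begin{proof}
The arena of $\mathcal{G}_\vp$ has exponential size, and its winning
condition has polynomial size. Thus, Lemma~\ref{lem:solve}(3) gives all
the 2EXPTIME upper bounds.

In case (1), each conjunct has at most $k+3$ variables. It belongs
either to $\LTL_{d'}$ for a fixed $d'$, or to the logic of the basis $B$
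extended with the connective $\nxt\Box$, which is tame by
Remark~\ref{rem:examples}. Theorem~\ref{thm:automata} and
Lemma~\ref{lem:solve}(2) give the EXPTIME upper bound. The lower bound
already holds for the operators $\forall\nxt$ and
$\forall\Box$~\cite{FL79}.

For the remaining lower bounds, take an arena and a formula $\vp_x$ from
Section~\ref{sec:wild}: those of Lemma~\ref{lem:wild} in case (2), and
those for $\TL(\Diamond)$ with $r=m$ if $k$ is not bounded. The first
edge of a play in these arenas is fixed. Introduce a variable for each
edge. Using $\coal{\varnothing}\nxt$ and $\coal{\varnothing}\Box$, state
that the current state carries the first edge, and that at every
reachable state
\begin{itemize}
\item exactly one edge is carried, and the valuation agrees with its
  label;
\item every successor carries an edge leaving the target of this edge;
\item if that target belongs to Adam, each edge leaving it is carried by
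  some successor.
\end{itemize}
Conjoin this with $\coal{\varnothing}\vp_x$. The tree of a winning
strategy for Eve gives a model of the conjunction, in which one agent
chooses the successor. Conversely, Eve wins by following any model of
the conjunction.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For games with winning conditions in a finite $\omega$-regular
future-time extension of $\TL(\Diamond)$, bounding the number of
variables either saves exactly one exponential or, for a large enough
bound, saves nothing. The deciding property resembles local tabularity,
but it is required only of the behaviour of the connectives on cycles.
The saving is asymptotic: by Theorem~\ref{thm:diamond}, the degree of
the polynomial in the exponent grows at least exponentially with the
number of variables.

The lower bound for a general wild basis has two restrictions. First, it
relies on the sharing of subformulas, and we have not proved the
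dichotomy for formulas measured by length. The upper bounds, and
Theorems~\ref{thm:diamond} and~\ref{thm:ltl}, hold for both measures.
Second, it uses the arena to supply the tails. For realisability, where
no arena is given, we claim only the upper bound of
Theorem~\ref{thm:upper}.

We do not know whether tameness can be decided from automata for the
connectives. We have also left aside past-time connectives, sets of
connectives that do not define $\Diamond$, and the exact complexity of
games for $\TL(\Diamond)$ with two variables.

\end{document}
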